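# Multiplexed Sketches for Network-wide Traffic Anomaly Detection: Tight Monitor Space at High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coordinated attack can look harmless at every single router and become visible only when traffic from the whole network is compared. Principal Component Analysis (PCA) makes this comparison over a sliding window of length $n$, but each local monitor must then summarize its own $w$ flows without seeing the others. The advanced sketch method (ASM) does so with $O(\varepsilon^{-6}w\log^2 n)$ numbers per monitor, for an error of $\varepsilon\|Y\|_F^2\|y\|/\Delta$ in the anomaly distance of an observation $y$. Here $Y$ is the centered window and $\Delta$ is its eigenvalue gap.

In this paper we obtain the same error, for all $y$ simultaneously, with $O(\varepsilon^{-2}(w+\log n))$ words of $O(\log n)$ bits, random seeds included. We assume that the volumes are integers chosen independently of the algorithm's randomness, and that the volumes, the number of flows and $1/\varepsilon$ are polynomially bounded in $n$. The failure probability at any fixed time is $n^{-\gamma}$, for any constant $\gamma\ge1$. We also prove a matching lower bound for $n^{-1/3}\le\varepsilon\le1/100$ and $w\le n$, when there are at least two monitors and the answer is computed from their current states. In this range, a method that sketches each flow separately needs $\Omega(\varepsilon^{-2}\log n)$ words per flow, whereas ours uses $O(\varepsilon^{-2})$ once $w\ge\log n$. The update time is $w\cdot\mathrm{poly}(\varepsilon^{-1},\log n)$, which is larger than that of ASM.

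## 1 INTRODUCTION

An Internet Service Provider observes its network through local monitors, which report to a Network Operation Center (NOC). A flood on one link can be recognized locally. A botnet that raises many flows by small amounts is recognized only because it disturbs their usual correlations. The subspace method of Lakhina et al. [2] learns these correlations by PCA and scores each observation by its distance from the principal subspace.

Running this method in little memory meets three obstacles. Firstly, the flows whose correlations matter are seen by different monitors. Secondly, old measurements expire, and what remains may be far smaller than what has just left the window. Thirdly, the data must be centered at a mean that is unknown when they arrive.

The ASM of [1] addresses these obstacles with a variance histogram for each flow and a random projection in each bucket. Theorems 3 and 4 of [1] use $O(\varepsilon_0^{-1}\log n)$ buckets of $O(\varepsilon_0^{-2}\log n)$ numbers per flow, and state an error of $2\sqrt{2\varepsilon_0}\,\|Y\|_F^2\|y\|/\Delta$. An error of $\varepsilon\|Y\|_F^2\|y\|/\Delta$ therefore costs $O(\varepsilon^{-6}w\log^2n)$ numbers at a monitor. We determine how much memory this guarantee requires.

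### 1.1 Our Contribution

We propose the Multiplexed Sketch Method (MSM). It superposes the projections of about $\log n$ flows in one vector, and stores the history of that vector with a constant number of bits per coordinate on average. In the model of Sec. 2, with polynomially bounded parameters and failure probability $n^{-\gamma}$, our results are as follows.

1) MSM uses $O(\varepsilon^{-2}(w+\log n)\log n)$ **bits** at a monitor, including seeds and working memory (Theorem 1).

2) The NOC recovers the covariance matrix $Y^TY$ with spectral error at most $\varepsilon\|Y\|_F^2/2$. It therefore recovers all anomaly distances with error at most $\varepsilon\|Y\|_F^2\|y\|/\Delta$ (Theorem 2).

3) Suppose that $n^{-1/3}\le\varepsilon\le1/100$, that $w\le n$, and that some flow is observed at another monitor. Then every algorithm with this guarantee on the distances needs $\Omega(\varepsilon^{-2}(w+\log n)\log n)$ bits (Theorem 3).

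4) In the same range, sketching the flows separately needs $\Omega(\varepsilon^{-2}\log^2n)$ bits for each flow (Corollary 1). No refinement of a per-flow design can therefore reach our bound as $w$ grows.

For $w\ge\log n$, the space bound improves on that of ASM by a factor of $\varepsilon^{-4}\log^2n$. We do not improve its running time.

### 1.2 Related work

Huang et al. [3] reduce the communication of the subspace method by filtering at the monitors. Sharan et al. [4] show that a sketch with small spectral covariance error preserves PCA anomaly scores, and our last step follows this route.

For sliding windows, DS-FD [5] achieves covariance error $\varepsilon$ times the squared Frobenius norm with $O(\varepsilon^{-1}m\log n)$ numbers, for $m$ flows and a polynomial range of row norms. AeroSketch [6] has the same space bound and faster updates. Both treat uncentered data and process complete rows, which our monitors never see. Products of separately sketched matrices are studied in [7], [8], and covariance estimation from distributed features in [9], all without expiring data. Papapetrou et al. [10] combine sketches with window counters for distributed streams. We know of no earlier tight space bound for the model of [1].

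Several of our ingredients come from earlier work.

- The histogram descends from exponential, variance and smooth histograms [11]–[13]. Restarting every $n$ steps is also used in [5].
- The principle that a low-energy part of a stream needs only a short sketch underlies the difference estimators of Woodruff and Zhou [14].
- Rounded sketches appear in [15], [17] and, for sliding windows, in [16]. Wang et al. [18] save space in insertion-only streams by storing offsets from a coarse approximation.
- Pagh [19] sketches a matrix as one long vector. Our use of the Haar basis for range sums imitates Lévy's construction of Brownian motion.
- The lower bound uses geometric scales as in [11], [20], and exploits a small failure probability as in [21].

Our additions are the multiplexed estimator for histograms whose boundaries do not agree, and a histogram that is maintained, centered and compressed using only its own rounded sketches.

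Sec. 2 defines the problem. Sec. 3 presents MSM and its analysis, and Sec. 4 proves the lower bound. Sec. 5 discusses the scope of the results, and Sec. 6 concludes.

## 2 Problem Definition

### 2.1 Background

There are $m$ flows, partitioned among the monitors. In time interval $i$, the monitor of flow $j$ receives its volume $x_{ij}$, a nonnegative integer. The volumes are fixed independently of all random choices.

The monitors share a clock and random seeds, have private coins, and do not communicate with each other. At a query time $t\ge n$ they send their memory states to the NOC, which keeps no traffic history of its own.

We fix a constant $\gamma\ge1$ and take $0<\varepsilon<1$. The volumes, $m$ and $1/\varepsilon$ are at most $n^\gamma$. Constants in $O(\cdot)$ may depend on $\gamma$. The letter $C$ and the sign $\lesssim$ refer to absolute constants, and logarithms have base 2.

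### 2.2 Traffic Anomaly Definition

Let $W=(t-n,t]$ be the window. Let $Y$ be the $n\times m$ matrix of its volumes with the column means subtracted, and let $V=Y^TY$ have eigenvalues $\eta_1^2\ge\dots\ge\eta_m^2$.

**Definition 1:** Suppose that $\Delta=\eta_r^2-\eta_{r+1}^2>0$, and let the columns of $P$ be the top $r$ orthonormal eigenvectors of $V$. The anomaly distance of $y\in\mathbb R^m$ is $d_Y(y)=\|y-PP^Ty\|$.

An observation is reported as an anomaly when this distance exceeds a threshold.

### 2.3 Objective of this research

**Definition 2:** An algorithm is $(\varepsilon,\delta)$-accurate if the following holds for every input, every fixed $t\ge n$ and every $r$ with $\Delta>0$. With probability at least $1-\delta$, the NOC produces a function $\hat d$ such that

$$|\hat d(y)-d_Y(y)|\le\frac{\varepsilon\|Y\|_F^2}{\Delta}\|y\|\qquad\text{for all }y\in\mathbb R^m.\tag{1}$$

We want the least number of bits that a monitor with $w$ flows needs in an $(\varepsilon,n^{-\gamma})$-accurate algorithm.

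## 3 Multiplexed Sketch Method (MSM)

A monitor divides its flows into groups of size $g=\lceil\log n\rceil$, padding the last group with zero flows. Each group is processed separately. We use the following parameters.

- $K$ is the least power of 4 above $C_0/\varepsilon$, where $C_0\ge64$ is a large absolute constant.
- $q$ is the least power of 4 above $C_1g$, where $C_1\ge19$ is large in terms of $\gamma$.
- $D=Kq$ is the sketch length.
- $N$ is the least power of 4 with $N\ge2n$.

A new instance starts every $n$ steps and runs for $2n$ steps. Two instances are alive at a time, and one of them covers the window. We describe one instance, with time counted from its start.

Let $X\in\mathbb R^{N\times g}$ hold the volumes of a group, padded with zero rows. For an interval $I$, let $1_I$ be its indicator vector. For any matrix or vector $M$ with $N$ rows, $M_I$ denotes $M$ with the rows outside $I$ set to zero. The *spread* of $I$ is

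$$s(I)=\min_{c\in\mathbb R^g}\|X_I-1_Ic^T\|_F,$$

and the minimum is attained at the mean of the rows in $I$. We write $s(\tau,\tau']$ for the spread of $(\tau,\tau']$. For disjoint subintervals $I_a$ of $I$, the definition gives

$$\sum_a s(I_a)^2\le s(I)^2.\tag{2}$$

### 3.1 Algorithm

#### 3.1.1 Sketch Computation

A *sign matrix* has $D$ rows and $2D$-wise independent entries, each uniform on $\{\pm D^{-1/2}\}$. All groups share four independent sign matrices $\Phi,\Phi_0,\Phi_1,\Phi_2$, with $N$, $Ng$, $Dg$ and $Dg$ columns, respectively. Each is generated by a random polynomial of degree less than $2D$ over a binary field of size $\mathrm{poly}(n)$. The seeds take $O(D\log n)$ bits, and entries are recomputed when needed.

Let $H$ be the following $N\times N$ orthogonal Haar matrix. One row is constant. Each aligned interval of length $4^j\ge4$ supports three further rows. They equal $\pm2^{-j}$ on its four quarters, with sign patterns $(+,+,-,-)$, $(+,-,+,-)$ and $(+,-,-,+)$.

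Put $R=\Phi H$. For $M\in\mathbb R^{N\times g}$, define three vectors in $\mathbb R^D$:

$$\Lambda_0M=\Phi_0\,\mathrm{vec}(HM),\qquad \Lambda_\nu M=\Phi_\nu\,\mathrm{vec}(RM)\quad(\nu=1,2).$$

Here $\mathrm{vec}$ stacks the columns of a matrix, and $\mathrm{mat}$ will denote its inverse for $D\times g$ matrices. Copy 0 controls the histogram. Copies 1 and 2 superpose the random projections of the $g$ flows.

For an interval $I$, the vector $H1_I$ has $O(\log n)$ nonzero entries. Indeed, a nonconstant row contributes only if an endpoint of $I$ cuts its support. Hence $R1_I$ and $\Lambda_\nu(1_Ic^T)$ can be computed in time $\mathrm{poly}(K,\log n)$ with $O(D)$ working numbers. In particular, the monitor can maintain the three exact prefix sketches $S_t^\nu=\Lambda_\nu X_{(0,t]}$. It also stores the latest row and the last time at which the row changed.

#### 3.1.2 Rounded Histograms

The monitor keeps a list of times, called *checkpoints*, which initially contains only 0. The interval between two adjacent checkpoints is a *bucket*. A checkpoint $\tau$ has a *scale* $\sigma_\tau$, which is a power of two and is initially $K^{-1/2}$. It also has three *snapshots* $\hat S^\nu_\tau$, which are the vectors $S^\nu_\tau$ rounded to multiples of $\sigma_\tau/\sqrt D$.

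Rounding proceeds by repeatedly doubling the grid step, starting from $1/(D\sqrt N)$, at which the sketches are exact. When the step doubles, each entry that is an odd multiple of the old step moves up or down by one old step, according to a fresh fair coin. This preserves its expectation. By induction, the entry is always an endpoint of a grid cell containing the exact value. Thus the rounding error is at most $\sigma_\tau/\sqrt D$ in each entry, and

$$\|\hat S^\nu_\tau-S^\nu_\tau\|\le\sigma_\tau.\tag{3}$$

For checkpoints $\tau<\tau'$ and $I=(\tau,\tau']$, we estimate the mean and the spread of $I$ by least squares. Let $z=\hat S^0_{\tau'}-\hat S^0_\tau$ and $L_Ic=\Lambda_0(1_Ic^T)$. Starting from $c=0$, we perform $O(\log n)$ iterations of

$$c\leftarrow c+L_I^T(z-L_Ic)/|I|$$

in fixed-point arithmetic with $O(\log n)$ bits. We call the result $c(I)$ and put $\hat s(I)=\|z-L_Ic(I)\|$.

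At time $t$, the *class* of a checkpoint $\tau<t$ is the pair $(\sigma_\tau,\lfloor\log(t-\tau)\rfloor)$. The checkpoint $t$ forms a class of its own. The list is updated as follows.

> **Step 1.** Append the checkpoint $t$, with scale $K^{-1/2}$.
>
> **Step 2.** Visit the other checkpoints $\tau$ from newest to oldest. While $\sigma_\tau$ is smaller than the scale of the next newer checkpoint, or $\hat s(\tau,t]>\sqrt K\sigma_\tau$, double $\sigma_\tau$ and round its snapshots accordingly.
>
> **Step 3.** While there are consecutive checkpoints $\tau<\tau'<\tau''$ in one class with $\hat s(\tau,\tau'']\le5\sigma_\tau$, delete the middle one of the newest such triple.

Every decision depends only on the data, on $\Phi_0$ and on the coins of copy 0. We call $\Phi_0$ and these coins the *control randomness*. Once it is fixed, the number of roundings of every snapshot is fixed. Consequently, given the control randomness and all sign matrices, the entries of the rounding errors in copies 1 and 2 are independent and have mean zero.

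#### 3.1.3 Histogram Encoding

All times and scales are stored explicitly, as are the snapshots of the two newest checkpoints. For any other checkpoint $\tau$, let $\tau'<t$ be its newer neighbor. We predict $\hat S^\nu_\tau$ by

$$\hat S^\nu_{\tau'}-\Lambda_\nu\big(1_{(\tau,\tau']}\,c(\tau',t]^T\big).\tag{4}$$

We round this prediction deterministically to the grid of $\tau$, and store the differences from $\hat S^\nu_\tau$, counted in grid steps, in signed unary. The code is lossless and can be decoded from newest to oldest.

#### 3.1.4 Covariance Computation

If a group is constant on $W$, the NOC sets all covariance blocks involving it to zero, which is exact.

For any other group, let $\tau_0$ be its last checkpoint with $\tau_0\le t-n$, and put $\sigma=\sigma_{\tau_0}$. The NOC discards the checkpoints before $\tau_0$. It then repeats Step 3, ignoring classes and using the common threshold $5\sigma$.

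Let $\tau_0<\dots<\tau_k=t$ be the remaining checkpoints. Put $I_a=(\tau_{a-1},\tau_a]$ and $c_a=c(I_a)$, and define

$$\bar X=\sum_a1_{I_a}c_a^T,\qquad E_a=X_{I_a}-1_{I_a}c_a^T,\qquad E=\sum_aE_a.$$

The NOC knows $\bar X$ but not the residual $E$. From copy $\nu\in\{1,2\}$ it estimates $RE_a$ by

$$Z_a=\mathrm{mat}(\Phi_\nu^Tz_a),\qquad z_a=\hat S^\nu_{\tau_a}-\hat S^\nu_{\tau_{a-1}}-\Lambda_\nu(1_{I_a}c_a^T).$$

For a known matrix $F$ with $N$ rows, it estimates $E^TF$ by $T(F)=\sum_aZ_a^TRF_{I_a}$. Finally, put

$$h=1_W/\sqrt n,\qquad \Pi=\mathrm{diag}(1_W)-hh^T,\qquad B=\Pi\bar X.$$

The orthogonal projection $\Pi$ restricts a column to the window and centers it.

Now take an ordered pair of groups, possibly equal, and mark the objects of the second with primes. **The first group uses copy 1 and the second uses copy 2.** Write $a\sim b$ if $I_a$ and $I'_b$ intersect. The corresponding block of $V$ is estimated by

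$$\hat A=B^TB'+T(B')+T'(B)^T+\sum_{a\sim b}Z_a^TZ'_b-T(h)T'(h)^T.\tag{5}$$

#### 3.1.5 Anomaly Distance Computation

The NOC assembles the blocks (5), removes the padding, and averages the matrix with its transpose to obtain $\hat V$. Let the columns of $Q$ be top $r$ orthonormal eigenvectors of $\hat V$. The output is $\hat d(y)=\|y-QQ^Ty\|$.

### 3.2 Computation Complexity

We use two standard tools. The first is the Hanson–Wright inequality [22], in moment form. For a vector $\zeta$ of independent uniform signs, a square matrix $A$ and $p\ge2$,

$$\big(\mathbb E|\zeta^TA\zeta-\mathrm{tr}A|^p\big)^{1/p}\le C\big(\sqrt p\,\|A\|_F+p\|A\|_2\big).$$

The second concerns nets [23, Ch. 4]. The unit sphere of $\mathbb R^d$ has a $1/2$-net of size at most $5^d$ and a $1/4$-net of size at most $9^d$. The norm $\|A\|_2$ is at most twice the maximum of $\|Au\|$ over a $1/2$-net. It is also at most twice the maximum of $|u^TAv|$ over a $1/4$-net, where we may take $v=u$ if $A$ is symmetric.

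**Lemma 1:** Let $\Psi$ be a sign matrix. Each of the following holds with probability at least $1-e^{-q}$.

(a) For a fixed square matrix $M$, $\ |\mathrm{tr}((\Psi^T\Psi-\mathrm{Id})M)|\le C\|M\|_F/\sqrt K$.

(b) For a fixed subspace of dimension at most $D$, $\ \|\Psi x\|\le C\|x\|$ for all $x$ in the subspace.

*Proof:* The quantity $\mathrm{tr}(\Psi^T\Psi M)$ is a quadratic form in the signs. Its matrix consists of $D$ diagonal blocks equal to $M/D$. Under full independence and for even $p\le D$, the $L^p$ norm of its deviation from $\mathrm{tr}M$ is therefore at most $C\sqrt{p/D}\,\|M\|_F$. The $p$-th moment is the expectation of a polynomial of degree $2p$, so $2D$-wise independence gives the same value. Markov's inequality with $p=q$ proves (a).

For a unit vector $x$, take $p=D$ and $M=xx^T$. Markov's inequality gives $\Pr(\|\Psi x\|>C)\le15^{-D}$. A union bound over a $1/2$-net proves (b), because $3^{-D}\le e^{-q}$. □

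For an interval $I$, let $\mathcal M_I=\{\alpha X_I+1_Ic^T:\alpha\in\mathbb R,\ c\in\mathbb R^g\}$. We define two events, each required to hold for all groups, all $I\subseteq(0,2n]$ and all $M\in\mathcal M_I$:

$$\mathcal G_0:\ \tfrac12\|M\|_F^2\le\|\Lambda_0M\|^2\le\tfrac32\|M\|_F^2,\qquad\quad \mathcal G_1:\ \|\Lambda_1M\|,\|\Lambda_2M\|\le C\|M\|_F.$$

**Lemma 2:** The event $\mathcal G_0\cap\mathcal G_1$ has probability at least $1-n^{-\gamma}/2$. On $\mathcal G_0$, if both endpoints of $I$ are checkpoints of scale at most $\sigma$, then

$$\hat s(I)\le2s(I)+3\sigma,\qquad s(I)\le\|X_I-1_Ic(I)^T\|_F\le2\hat s(I)+4\sigma.\tag{6}$$

*Proof:* The space $\mathcal M_I$ has dimension at most $g+1$, and $H$ is orthogonal. Lemma 1(a) on a $1/4$-net bounds the distortion of squared norms by $2C/\sqrt K\le1/2$. This gives $\mathcal G_0$.

For $\mathcal G_1$, apply Lemma 1(b) to $R$ on the span of $1_I$ and the columns of $X_I$. Then apply it to $\Phi_\nu$ on $\mathrm{vec}(R\mathcal M_I)$. The total failure probability is $O(mn^29^ge^{-q})$, which is small enough when $C_1$ is large.

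On $\mathcal G_0$ we have $\|\mathrm{Id}-L_I^TL_I/|I|\|_2\le1/2$. Each iteration thus halves the distance to the least squares solution, up to the arithmetic error. All quantities are polynomially bounded. With suitable constants in the iteration count and the precision, $\hat s(I)$ exceeds the least squares residual by at most $K^{-1/2}\le\sigma$.

By (3), $\|z-\Lambda_0X_I\|\le2\sigma$. Comparing with the true mean gives the first inequality of (6). For the second, note that $\|\Lambda_0(X_I-1_Ic(I)^T)\|\le\hat s(I)+2\sigma$, and use the lower bound in $\mathcal G_0$. □

**Lemma 3:** On $\mathcal G_0$, the following hold after Step 2 and after each deletion.

(a) Scales do not increase from older to newer checkpoints. Every checkpoint satisfies $s(\tau,t]\le3\sqrt K\sigma_\tau$ and $\sigma_\tau\le8(1+s(\tau,t])/\sqrt K$.

(b) Every bucket $(\tau,\tau']$ of length greater than 1 satisfies
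$$s(\tau,\tau']\le14\sigma_\tau,\qquad \tau'-\tau\le t-\tau',\qquad 1+s(\tau,t]\le50\,(1+s(\tau',t]).$$

(c) There are $O(\log n)$ classes and $O(K\log n)$ checkpoints.

*Proof:* (a) Step 2 enforces the order of the scales. When its loop ends, (6) gives $s(\tau,t]\le(2\sqrt K+4)\sigma_\tau\le3\sqrt K\sigma_\tau$.

The upper bound on $\sigma_\tau$ holds initially, and its right side does not decrease with $t$. Suppose that the test on $\hat s$ causes a doubling. Before that doubling, (6) gives $s(\tau,t]>(\sqrt K-3)\sigma_\tau/2\ge\sqrt K\sigma_\tau/4$, so the bound survives. If the newer neighbor causes the doubling, then the new scale is at most that of the neighbor, whose suffix has no larger spread.

(b) The two endpoints became adjacent through a deletion at some time $t_0\le t$, when they were in one class. The first claim follows from (6), since scales never decrease with time. The common class gives $t_0-\tau<2(t_0-\tau')$. Hence $\tau'-\tau\le t_0-\tau'$, which proves the second claim. The common scale and (a) give

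$$s(\tau,t_0]\le24(1+s(\tau',t_0]).$$

Let $\mu$ and $\mu_0$ be the means on $(\tau',t]$ and $(\tau,t_0]$. Both intervals contain $(\tau',t_0]$, so the triangle inequality on that interval gives

$$\sqrt{\tau'-\tau}\,\|\mu-\mu_0\|\le\sqrt{t_0-\tau'}\,\|\mu-\mu_0\|\le s(\tau',t]+s(\tau,t_0].$$

Centering all of $(\tau,t]$ at $\mu$ now yields $s(\tau,t]\le2s(\tau,t_0]+2s(\tau',t]$. The third claim follows.

(c) Both coordinates of the class are monotone along the list and take $O(\log n)$ values. There are therefore $O(\log n)$ classes, each consisting of consecutive checkpoints.

After Step 3, consider a class with $j$ members, scale $\sigma$ and oldest member $\tau_*$. By (6), any three consecutive members span an interval of spread greater than $\sigma$. From (2) and (a),

$$\lfloor(j-1)/2\rfloor\sigma^2\le s(\tau_*,t]^2\le9K\sigma^2.$$

Thus $j=O(K)$. The next update adds only one checkpoint before its deletions begin. □

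**Lemma 4:** On $\mathcal G_0\cap\mathcal G_1$, each list in Lemma 3 is encoded in $O(KD\log n)$ bits.

*Proof:* The explicitly stored data take $O(K\log^2n+D\log n)$ bits, which is within the bound.

Fix a class with scale $\sigma$ and oldest member $\tau_*<t$. Put $J_*=(\tau_*,t]$, and let $\mu_*$ be the mean on $J_*$. For a member $\tau$ encoded by (4), put $I_\tau=(\tau,\tau']$ and $J_\tau=(\tau',t]$.

We have $|I_\tau|\le|J_\tau|$, either by Lemma 3(b) or because $|I_\tau|=1$. Hence $|J_\tau|\ge(t-\tau)/2\ge|J_*|/4$. By (6) and Lemma 3(a),

$$\sqrt{|J_\tau|}\,\|c(J_\tau)-\mu_*\|\le4s(J_\tau)+10\sigma+s(J_*)\lesssim\sqrt K\sigma.$$

Let $\theta_\tau=\|X_{I_\tau}-1_{I_\tau}c(J_\tau)^T\|_F$. The intervals $I_\tau$ are disjoint subsets of $J_*$, so

$$\sum_\tau\theta_\tau^2\le2s(J_*)^2+2\sum_\tau|I_\tau|\,\|c(J_\tau)-\mu_*\|^2\lesssim K\sigma^2.$$

By (3), $\mathcal G_0$ and $\mathcal G_1$, the prediction (4) has error at most $2\sigma+C\theta_\tau$. The grid step is $\sigma/\sqrt D$. By the Cauchy–Schwarz inequality, the unary code has length $O(D(1+\theta_\tau/\sigma))=O(D(1+\theta_\tau^2/\sigma^2))$.

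A class with $j$ members therefore costs $O(D(j+K))$ bits. Summing over the classes with Lemma 3(c) completes the proof. □

**Theorem 1:** Under the assumptions of Sec. 2.1, MSM uses $O(\varepsilon^{-2}(w+\log n)\log n)$ bits at a monitor with $w$ flows, and $w\cdot\mathrm{poly}(\varepsilon^{-1},\log n)$ time per update. The NOC forms $\hat V$ in time $m^2\cdot\mathrm{poly}(\varepsilon^{-1},\log n)$.

*Proof:* First assume $\mathcal G_0\cap\mathcal G_1$. Step 2 is one sweep from newest to oldest, which decodes the old list and writes the new one. Each deletion takes a constant number of further sweeps. A sweep holds two encoded lists, the newest snapshots of each, and a constant number of neighboring snapshots.

The uncompressed snapshots, the exact sketches, the seeds and the least squares iteration take $O(D\log n)$ bits. By Lemma 4, a group uses $O(KD\log n)=O(\varepsilon^{-2}\log^2n)$ bits in all. There are $\lceil w/g\rceil$ groups, which gives the space bound.

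An update makes $O(K\log n)$ sweeps per group, each taking time $\mathrm{poly}(K,\log n)$. We abort an instance that exceeds these space or time bounds. They then hold always, and no abort occurs on $\mathcal G_0\cap\mathcal G_1$.

At the NOC, the matrices $B$, $B'$ and $h$ are piecewise constant on $O(K)$ intervals. Each of the at most $m^2$ blocks (5) is thus computed in time $\mathrm{poly}(K,\log n)$. □

### 3.3 Error Bound Analysis

We analyze the algorithm without aborts, and fix control randomness satisfying $\mathcal G_0$. This fixes the intervals $I_a$ and the matrices $\bar X$, $E_a$ and $B$. The remaining randomness is independent of them.

For a group that is not constant on $W$, let $\tilde Y=\Pi X=B+\Pi E$. Up to zero rows and padding, this is the group's block of columns of $Y$.

**Lemma 5:** We have $k\le19K$ and $\|E_a\|_F\le66\sigma$ for all $a$. Only $E_1$ can have nonzero rows outside $W$. Moreover,

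$$\|E\|_F,\ \|B\|_F\lesssim\sqrt K\sigma,\qquad \sigma\lesssim\|\tilde Y\|_F/\sqrt K.$$

*Proof:* All checkpoints used by the NOC have scale at most $\sigma$. Each $I_a$ has spread at most $14\sigma$. For a bucket of the monitor, this follows from Lemma 3(b), or the bucket has length 1 and spread zero. For a bucket merged at the NOC, it follows from (6). Applying both parts of (6) gives $\|E_a\|_F\le66\sigma$.

The union of any two adjacent final buckets has spread greater than $\sigma$. Hence $\lfloor k/2\rfloor\sigma^2\le s(\tau_0,t]^2\le9K\sigma^2$, which bounds $k$ and $\|E\|_F$. Also $\|\tilde Y\|_F=s(W)\le3\sqrt K\sigma$, which bounds $\|B\|_F$. The claim about the rows outside $W$ holds because $\tau_1>t-n$.

If $\tau_0<t-n$, then the monitor's bucket starting at $\tau_0$ has length greater than 1, and the suffix after it lies in $W$. Lemma 3(b) gives $1+s(\tau_0,t]\le50(1+s(W))$. This is trivial when $\tau_0=t-n$. By Lemma 3(a), $\sigma\le400(1+s(W))/\sqrt K$. Finally, $W$ contains two distinct integer rows, so $s(W)^2\ge1/2$. □

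A single $Z_a$ is only a crude estimate of $RE_a$. The next lemma shows that its errors cancel in the sums that we need.

**Lemma 6:** Fix $R$ such that $\|Rx\|\le C\|x\|$ on the span of the columns of $E_1,\dots,E_k$. Fix a unit vector $u\in\mathbb R^g$ and vectors $\xi_1,\dots,\xi_k\in\mathbb R^D$. With probability $1-O(e^{-q})$ over $\Phi_\nu$ and the coins of copy $\nu$,

$$\Big|\sum_a\xi_a^T(Z_a-RE_a)u\Big|\lesssim\frac{\sigma}{\sqrt K}\Big(\sum_a\|\xi_a\|^2\Big)^{1/2},\tag{7}$$

and, for every set $J$ of consecutive indices,

$$\Big\|\sum_{a\in J}Z_au\Big\|\lesssim\sigma\sqrt{|J|}.\tag{8}$$

*Proof:* Put $f_a=\mathrm{vec}(RE_a)$, $\ p_a=\mathrm{vec}(\xi_au^T)$ and $e_a=\hat S^\nu_{\tau_a}-S^\nu_{\tau_a}$. Then $z_a=\Phi_\nu f_a+e_a-e_{a-1}$. The matrices $E_a$ have disjoint row supports, so

$$\Big\|\sum_a\alpha_af_a\Big\|\lesssim\sigma\|\alpha\|\qquad\text{for all }\alpha\in\mathbb R^k.\tag{9}$$

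By Lemma 1(b), we may assume that $\Phi_\nu$ has norm at most $C$ on the span of the $f_a$, and on the $D$-dimensional space $\{\mathrm{vec}(\xi u^T):\xi\in\mathbb R^D\}$.

With $p_0=p_{k+1}=0$, the sum in (7) equals

$$\mathrm{tr}\Big((\Phi_\nu^T\Phi_\nu-\mathrm{Id})\sum_af_ap_a^T\Big)+\sum_{a=0}^k\big(\Phi_\nu(p_a-p_{a+1})\big)^Te_a.$$

By (9), $\|\sum_af_ap_a^T\|_F\lesssim\sigma(\sum_a\|\xi_a\|^2)^{1/2}$. Lemma 1(a) therefore bounds the first term.

Given $\Phi_\nu$, the second term is a linear combination of independent mean-zero variables bounded by $\sigma/\sqrt D$. Its coefficient vector has norm $\lesssim(\sum_a\|\xi_a\|^2)^{1/2}$. By Hoeffding's inequality, the term is $\lesssim\sigma\sqrt{q/D}\,(\sum_a\|\xi_a\|^2)^{1/2}$ in absolute value, except with probability $2e^{-q}$. Since $D=Kq$, this proves (7).

For (8), the rounding errors telescope, so (3) and (9) give $\|\sum_{a\in J}z_a\|\lesssim\sigma\sqrt{|J|}$. For every unit vector $\xi$,

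$$\xi^T\sum_{a\in J}Z_au=\big(\Phi_\nu\mathrm{vec}(\xi u^T)\big)^T\sum_{a\in J}z_a\lesssim\sigma\sqrt{|J|}.\qquad\square$$

**Lemma 7:** For any ordered pair of groups that are not constant on $W$, with probability $1-O(81^ge^{-q})$,

$$\|\hat A-\tilde Y^T\tilde Y'\|_2\lesssim\|\tilde Y\|_F\|\tilde Y'\|_F/K.$$

*Proof:* Expanding $\tilde Y=B+\Pi E$ and $\tilde Y'=B'+\Pi E'$ gives

$$\tilde Y^T\tilde Y'=B^TB'+E^TB'+B^TE'+E^TE'-(E^Th)(E'^Th)^T-E^T\mathrm{diag}(1_{W^c})E'.\tag{10}$$

The last term involves only $E_1$ and $E'_1$, so its norm is at most $66^2\sigma\sigma'$. Fix unit vectors $u,v\in\mathbb R^g$. We show that each other term of (10), evaluated on $(u,v)$, is within $C\sigma\sigma'$ of its counterpart in (5).

We use a constant number of events, each failing with probability $O(e^{-q})$. Lemma 1 applies to $R$ because $H$ is orthogonal. Since $kg\le19Kg\le D$, part (b) of that lemma supplies the hypothesis of Lemma 6 for both groups.

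*Terms estimated by $T$ or $T'$.* Let $f\in\mathbb R^N$ be fixed. The matrix $\sum_af_{I_a}(E_au)^T$ has Frobenius norm at most $66\sigma\|f\|$. By Lemma 1(a),

$$\Big|\sum_a(RE_au)^TRf_{I_a}-u^TE^Tf\Big|\lesssim\sigma\|f\|/\sqrt K.$$

By Lemma 1(b) on the span of the $f_{I_a}$, we have $\sum_a\|Rf_{I_a}\|^2\lesssim\|f\|^2$. Applying (7) with $\xi_a=Rf_{I_a}$ gives

$$|u^T(T(f)-E^Tf)|\lesssim\sigma\|f\|/\sqrt K.\tag{11}$$

Take $f=B'v$, whose norm is $\lesssim\sqrt K\sigma'$. This handles $T(B')$, and $T'(B)$ is symmetric.

Next take $f=h$ for both groups. The two errors are $\lesssim\sigma/\sqrt K$ and $\lesssim\sigma'/\sqrt K$. The true values satisfy $|u^TE^Th|\lesssim\sqrt K\sigma$ and $|v^TE'^Th|\lesssim\sqrt K\sigma'$. The error in the product is therefore $\lesssim\sigma\sigma'$.

*The term $E^TE'$.* There are at most $k+k'\le38K$ pairs with $a\sim b$. Indeed, their intersections are disjoint, and each ends at the right endpoint of a bucket. We compare the following four quantities in turn:

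$$\sum_{a\sim b}(Z_au)^TZ'_bv,\qquad\sum_{a\sim b}(Z_au)^TRE'_bv,\qquad\sum_{a\sim b}(RE_au)^TRE'_bv,\qquad\sum_{a\sim b}(E_au)^TE'_bv.$$

For the first difference, put $\xi_b=\sum_{a:\,a\sim b}Z_au$. The indices in each such sum are consecutive, so (8) gives $\sum_b\|\xi_b\|^2\lesssim K\sigma^2$. Given $R$, these vectors depend only on copy 1. They are thus independent of copy 2, even if the two groups coincide. Inequality (7) for the second group bounds the difference by $C\sigma\sigma'$.

For the second difference, put $\xi_a=R\sum_{b:\,a\sim b}E'_bv$. Then $\sum_a\|\xi_a\|^2\lesssim K\sigma'^2$, and (7) for the first group gives the same bound.

For the third difference, apply Lemma 1(a) to $R$ with $M=\sum_{a\sim b}(E'_bv)(E_au)^T$. The summands occupy disjoint blocks, so $\|M\|_F\lesssim\sqrt K\sigma\sigma'$. The difference is again at most $C\sigma\sigma'$.

The last of the four quantities equals $u^TE^TE'v$, because disjoint buckets contribute zero.

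A union bound over $u$ and $v$ in a $1/4$-net gives $\|\hat A-\tilde Y^T\tilde Y'\|_2\lesssim\sigma\sigma'$. Lemma 5 completes the proof. □

**Theorem 2:** Under the assumptions of Sec. 2.1, at any fixed time $t\ge n$ and with probability at least $1-n^{-\gamma}$,

$$\|\hat V-V\|_2\le\tfrac{\varepsilon}{2}\|Y\|_F^2.$$

On this event, for every $r$ with $\eta_r>\eta_{r+1}$ and every $y\in\mathbb R^m$,

$$|\hat d(y)-d_Y(y)|\le\frac{\varepsilon}{\eta_r^2-\eta_{r+1}^2}\|Y\|_F^2\|y\|.$$

*Proof:* For large $C_1$, the events $\mathcal G_0$ and $\mathcal G_1$ and the bound of Lemma 7 for all pairs hold together with probability at least $1-n^{-\gamma}$. In particular, no abort occurs.

Split unit vectors $u,v\in\mathbb R^m$ into parts $u_i,v_i$ according to the groups. Before symmetrization, the error of the assembled matrix on $(u,v)$ is at most

$$\frac CK\Big(\sum_i\|u_i\|\,\|\tilde Y_i\|_F\Big)\Big(\sum_i\|v_i\|\,\|\tilde Y_i\|_F\Big)\le\frac CK\|Y\|_F^2.$$

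Symmetrization does not increase the spectral error. Taking $C_0\ge2C$ proves the first claim.

Put $e=\|\hat V-V\|_2$. If $e\le\Delta/2$, then by Weyl's inequality the top $r$ eigenvalues of $V$ exceed the last $m-r$ eigenvalues of $\hat V$ by at least $\Delta-e$. The Davis–Kahan $\sin\Theta$ theorem [24] bounds $\|PP^T-QQ^T\|_2$ by $e$ divided by this separation, and hence by $2e/\Delta$. If $e>\Delta/2$, the same bound holds because two orthogonal projections differ by at most 1 in norm. Finally,

$$|\hat d(y)-d_Y(y)|\le\|(PP^T-QQ^T)y\|\le2e\|y\|/\Delta.\qquad\square$$

## 4 Space Lower Bound

The following bound holds even with unlimited shared randomness and unlimited computation. It concerns the anomaly distance itself, and does not assume that the NOC estimates $V$.

**Theorem 3:** Let $n$ be sufficiently large, $n^{-1/3}\le\varepsilon\le1/100$, $\ 1\le w\le n$ and $0<\delta\le1/10$. Suppose that one monitor observes $w$ flows and another observes at least one flow. In any $(\varepsilon,\delta)$-accurate algorithm, the first monitor needs

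$$\Omega\Big(\varepsilon^{-2}\big(w+\min\{\log(1/\delta),\log n\}\big)\log n\Big)$$

bits. This holds even for $r=1$ and volumes in $\{0,\dots,n\}$.

*Proof:* Any additional flows are held constant, so we may assume $m=w+1$. We describe volumes by their deviations from the baseline $\lfloor n/2\rfloor$. Put

$$k=\lfloor(100\varepsilon)^{-2}\rfloor,\qquad M=\big\lfloor\min\{n^{1/4},1/(10\delta)\}\big\rfloor,\qquad J=\lfloor(\log n)/8\rfloor.$$

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^w$ with Hamming distance at least $w/4$, with $|\mathcal C|\ge2$ and $\log|\mathcal C|=\Omega(w)$. Distinct points of $\mathcal C\cup\{0\}$ are at Euclidean distance at least $\sqrt w$.

*The input.* The first monitor receives epochs $j=J,J-1,\dots,1$, in this order. An epoch has $k$ segments, a segment has $M$ slots, and a slot consists of two time intervals.

For each segment we choose a *symbol* independently and uniformly. It consists of one slot and one codeword $a\in\mathcal C$. In epoch $j$, the chosen slot carries the rows $2^ja^T$ and $-2^ja^T$. All other deviations are zero, including those after the last epoch. The epochs have total length $2MkJ\le n$. Let $\Sigma$ be the state of the monitor when they end.

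*Testing one slot.* Fix a slot in epoch $j$, and let $a\in\mathcal C\cup\{0\}$ be its content. Give the second monitor the deviations $\beta,-\beta$ in this slot and zero elsewhere, where $\beta=2^j\lceil10\sqrt{kw}\rceil$. Since $\beta\le11n^{23/24}$, all volumes lie in $\{0,\dots,n\}$. Query at the time when the window begins with epoch $j$.

All columns of deviations sum to zero on this window. Thus $Y=[A\ \ b]$, where $A$ and $b$ are the deviations at the two monitors. With $\kappa=2^j/\beta$, we have

$$\|A\|_F^2\le\tfrac83kw4^j\le\|b\|^2/75,\qquad A^Tb=\|b\|^2\kappa a.$$

The number $\rho=\kappa\sqrt w$ lies between $1/(11\sqrt k)$ and $1/(10\sqrt k)$. In particular, $9\varepsilon\le\rho\le1/10$.

The top eigenvalue $\lambda$ of $V$ lies between $\|b\|^2$ and $\|b\|^2+\|A\|_F^2$. The second eigenvalue is at most $\mathrm{tr}V-\lambda\le\|A\|_F^2$. Hence $\|Y\|_F^2/\Delta\le2$.

Since $\lambda>\|A\|_2^2$, the top eigenvector is proportional to $(p,1)$, where $p=(\lambda\,\mathrm{Id}-A^TA)^{-1}A^Tb$. The eigenvalues of $(\lambda\,\mathrm{Id}-A^TA)/\|b\|^2$ are within $1/75$ of 1. It follows that

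$$\|p-\kappa a\|\le\rho/74.$$

For each $a'\in\mathcal C\cup\{0\}$, consider the observation $y_{a'}=(\kappa a',1)$. For the true content, $d_Y(y_a)\le\rho/74$. For $a'\ne a$ and any real $\alpha$,

$$\tfrac{73}{74}\rho\le\|\kappa a'-p\|\le\|\kappa a'-\alpha p\|+|1-\alpha|\,\|p\|\le\sqrt{1+\|p\|^2}\;\|y_{a'}-\alpha(p,1)\|.$$

As $\|p\|\le0.11$, this gives $d_Y(y_{a'})\ge0.9\rho$. When (1) holds, all these distances are estimated within $3\varepsilon\le\rho/3$. The smallest estimate then identifies $a$.

*Counting information.* A decoder holding $\Sigma$ and the shared randomness can run this test for any slot. It continues the first monitor on baseline volumes and simulates the second monitor from the start. Each test is distributed as a valid run, so it fails with probability at most $\delta$. Testing all $M$ slots of a segment recovers its symbol with probability at least $9/10$.

By Fano's inequality, the mutual information between this symbol and $\Sigma$, given the shared randomness, is at least

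$$0.9\log(M|\mathcal C|)-0.47\ge0.4\log(M|\mathcal C|).$$

The $kJ$ symbols are independent, so the entropy of $\Sigma$ is at least $0.4\,kJ\log(M|\mathcal C|)$. This is the claimed bound. □

**Corollary 1:** Assume the setting of Sec. 2.1 and the hypotheses of Theorem 3, with $\delta=n^{-\gamma}$. The optimal space at a monitor with $w$ flows is

$$\Theta\big(\varepsilon^{-2}(w+\log n)\log n\big)\ \text{bits}.$$

If an algorithm keeps a separate state for each flow, depending only on that flow and the randomness, then each such state needs $\Omega(\varepsilon^{-2}\log^2n)$ bits.

*Proof:* The first claim combines Theorems 1–3. For the second, regard the state of a single flow as a monitor with $w=1$ in Theorem 3. □

## 5 DISCUSSIONS

The saving over ASM has four sources.

- We keep the bucket that crosses the window boundary. Its expired part enters (10) only as a product of two small residuals, which costs $\varepsilon$ rather than $\sqrt\varepsilon$.
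- We multiply only the sketches of intersecting buckets. A sketch length proportional to $1/\varepsilon$ is then sufficient.
- The $\log n$ factor in the sketch length, which a small failure probability requires, is shared by $\log n$ flows.
- Each snapshot is predicted from newer ones, so it costs a constant number of bits per coordinate on average.

The NOC can also center a raw observation. It estimates the window mean of a nonconstant group by $(\bar X^Th+T(h))/\sqrt n$, and uses the stored row for a constant group. Inequality (11) on the net, together with Lemma 5, bounds the total error of these means by $O(\varepsilon\|Y\|_F/\sqrt n)$.

Our results have several limits. The bounds on the running time, at the monitors and at the NOC, are larger than those stated for ASM by a factor polynomial in $1/\varepsilon$ and $\log n$. A NOC that stores $\hat V$ explicitly uses $m^2$ numbers, and we claim optimality only for the memory of the monitors. The lower bound does not apply if the NOC receives and stores the traffic history. We approximate the anomaly distance, but do not analyze the $Q$-statistic threshold or privacy, and we report no experiments.

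## 6 CONCLUSION AND FUTURE WORK

We have determined, up to a constant factor, the monitor memory needed for the anomaly distance guarantee of [1] with inverse-polynomial failure probability. In the range of Corollary 1, it is $\Theta(\varepsilon^{-2}(w+\log n))$ words. Two questions remain open. The first is whether this space is compatible with $O(w\log n)$ update time for fixed $\varepsilon$. The second is the exact space for constant failure probability when $w=o(\log n)$.
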